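# Global Convergence of Non-Contrastive Learning with Free Unit-Norm Features: K Balanced, Disjoint Classes Collapse in Dimensions 4 to K − O(1)

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for non-contrastive self-supervised learning are useful once each latent class forms a small cluster and the feature correlation matrix is close to the identity. We prove that training produces both properties, in the model where each augmented view has a free unit-norm feature in $\mathbb R^d$ and the loss is alignment plus a decorrelation penalty. Suppose the classes are the $K$ connected components of a finite augmentation graph and have equal mass. If $4\le d\le K-C_0$, where $C_0$ is an absolute constant, then gradient flow from almost every initialization collapses each class to a point, whitens the features exactly, and reaches zero classification error. Nothing is assumed about the graph inside a class or the strength of the penalty. The range is sharp up to $C_0$. For $d>K$, collapse fails almost surely if some class is weakly connected. For $d=2,3$, there are graphs and penalty strengths for which an open set of initializations ends with error at least $1-3/K$.

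## 1 Introduction

Non-contrastive methods pull together two views of a sample, and avoid a constant output by controlling the correlation matrix of the features. They use neither labels nor negative pairs, yet their features cluster by class.

Anonymous (n.d.) bounds the error of such features in terms of the diameter of the classes, a decorrelation loss $\mathcal L_{cor}$, the output dimension $d$ and the number of classes $K$. That paper places the features on a sphere and argues that Barlow Twins and SimSiam both reduce $\mathcal L_{cor}$. Small class diameter is an assumption there. The paper also points out that minimizers of $\mathcal L_{cor}$ can merge classes, so that the outcome depends on the randomness of training. This leaves three questions. Does training concentrate the classes? Does it bring $\mathcal L_{cor}$ to zero at the same time? Do the classes remain distinct?

These are questions about a nonconvex problem in which two forces compete. Alignment acts only between neighboring views, which may be linked very weakly. Decorrelation rewards spreading the features, and it can do so by tearing a class apart.

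We answer all three questions affirmatively for gradient flow on alignment plus decorrelation, with free unit-norm features and augmentations that preserve classes. It suffices that each class is connected, that $d\ge4$, and that no class has mass above $1/(d+C_0)$. Zero loss is impossible if some class has mass above $1/d$. So for $d\ge 4$, up to an additive constant in the dimension, training finds a perfect solution whenever one exists.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the convergence theorem and the landscape theorem behind it. Section 5 shows that both ends of the range of dimensions are needed. All proofs are in the appendix.

## 2 Related Works

### 2.1 Theory of Non-Contrastive Learning

Barlow Twins (Zbontar et al., 2021) and VICReg (Bardes et al., 2022) decorrelate features explicitly. Huang et al. (2021) bound the error through alignment, separation of class centers and concentration of the augmentations. HaoChen et al. (2021) analyze global minimizers of a spectral loss on the augmentation graph, in dimension at least twice the number of classes. Balestriero & LeCun (2022) identify the minimizers of several losses with spectral embeddings. Landscapes and dynamics have been studied for linear models (Tian et al., 2021; Ziyin et al., 2022; Simon et al., 2023), and Pokle et al. (2022) exhibit bad minima of a non-contrastive loss. When every feature is normalized, the problem no longer reduces to an eigenvalue problem. We know of no earlier global convergence theorem for it on general graphs.

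### 2.2 Landscapes on Products of Spheres

In supervised learning with free features, collapse has a benign landscape when $d>K$ (Zhu et al., 2021; Yaras et al., 2022). Jiang et al. (2024) describe optimal configurations when the classes outnumber the dimensions. In these works a label ties every sample directly to its class.

Each of our two loss terms is understood alone. The decorrelation term is the frame potential, which has no spurious local minima (Benedetto & Fickus, 2003; Casazza et al., 2006). Mixon et al. (2021) prove that its gradient flow converges from almost every initialization. The alignment term generates the Kuramoto model on a sphere, which synchronizes every connected graph when $d\ge3$ (Markdahl et al., 2018; McRae & Boumal, 2024). These results do not combine: for $d=3$ each term is benign, while Theorem 3 shows that their sum need not be.

We borrow three ideas. Conformal test fields come from the theory of harmonic maps (Leung, 1982) and from Markdahl et al. Counting unstable rotations by inversions is standard in the Morse theory of moment maps (Kirwan, 1984). Following the flow through the action of $GL(d)$ is the approach of Mixon et al.

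## 3 Problem Formulation

Let $X$ be a finite set of views. A positive pair is drawn from a symmetric distribution $w$ on $X\times X$, with marginal $\pi_x=\sum_yw_{xy}>0$. The *augmentation graph* joins $x$ and $y$ when $w_{xy}>0$. Its connected components $X_1,\dots,X_K$ are the *latent classes*. Put $p_k=\pi(X_k)$ and $p=\max_kp_k$. The classes are *balanced* if $p=1/K$.

An encoder assigns a unit vector $u_x\in S^{d-1}$ to each view. Define
$$\mathcal E(u)=\tfrac12\sum_{x,y}w_{xy}|u_x-u_y|^2,\qquad \Lambda_k=\sum_{x\in X_k}\pi_xu_xu_x^T,\qquad \Lambda=\sum_k\Lambda_k .$$
The loss is
$$\mathcal L(u)=\mathcal E(u)+\operatorname{tr}\varphi(\Lambda),\tag{1}$$
where $\varphi$ is real-analytic with $\varphi''>0$ on a neighborhood of $[0,1]$. Since $\operatorname{tr}\Lambda=1$, we may subtract an affine function and assume $\varphi(1/d)=\varphi'(1/d)=0$. A class is *collapsed* if $u$ is constant on it. Then $\mathcal L\ge0$, with equality exactly when all classes are collapsed and $\Lambda=I/d$.

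The choice $\varphi(s)=\beta(ds-1)^2$ gives the penalty $\beta\mathcal L_{cor}$ of Anonymous (n.d.), where $\mathcal L_{cor}=\|d\Lambda-I\|_F^2$. Up to scaling and an additive constant, (1) is then also the spectral loss of HaoChen et al. restricted to a sphere. The choice $\varphi(s)=-\beta\log(1+\alpha s)$ gives log-determinant penalties of the kind used by Ozsoy et al. (2022).

Let $(Lg)_x=\pi_x^{-1}\sum_yw_{xy}(g_x-g_y)$ and $B=\varphi'(\Lambda)$. After rescaling time, gradient flow in the metric $\langle v,v'\rangle=\sum_x\pi_xv_x\cdot v'_x$ is
$$\dot u_x=-(I-u_xu_x^T)\big((Lu)_x+Bu_x\big).\tag{2}$$

The downstream classifier assigns a view to the nearest class mean $\mu_k=p_k^{-1}\sum_{x\in X_k}\pi_xu_x$, with ties going to the smallest index. Its error under $\pi$ is $Er(u)$.

## 4 Generalization Analysis

### 4.1 Convergence Theorem

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for every $w$ and $\varphi$ as in Section 3. Suppose that*
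$$d\ge4\quad\text{and}\quad p\le\frac1{d+C_0}.\tag{3}$$
*Then from almost every initial point, the flow (2) converges to an encoder for which*

1. *every class is collapsed;*
2. *$\Lambda=I/d$;*
3. *any $d$ of the centers $\mu_1,\dots,\mu_K$ are linearly independent.*

*In particular the limit has $\mathcal L=0$ and $Er=0$. Moreover, every local minimum of $\mathcal L$ is global.*

For balanced classes, (3) reads $4\le d\le K-C_0$. The constant does not depend on the number of views, the spectral gaps of the classes or the penalty. Global minimizers that merge classes may exist, but conclusion 3 shows that they are reached with probability zero.

A version of the result survives a small number of pairs that cross classes. The penalty is essential here, since alignment alone sends a connected graph to a single point.

**Corollary 1.** *Fix $w,\varphi,d$ satisfying (3), and $\varepsilon>0$. There are $T$ and $\eta>0$, depending on these data, with the following property. Train on any pair distribution $w'$ with $\max|w'-w|\le\eta$, from a uniformly random initial point, and evaluate on the classes of $w$. With probability at least $1-\varepsilon$, the error at time $T$ is zero, and for all $t\ge T$ every class diameter and $\mathcal L_{cor}$ are at most $\varepsilon$.*

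### 4.2 Loss Analysis

A *second-order point* is a critical point of $\mathcal L$ with positive semidefinite Hessian.

**Theorem 2.** *Under (3), every second-order point has $\Lambda=I/d$ and at most eight uncollapsed classes.*

The difficulty is that a move which improves alignment usually changes $\Lambda$, and the penalty for this may be arbitrarily large. We therefore combine moves of several classes so that their effects on $\Lambda$ cancel. This is possible once the unstable directions of the individual classes outnumber the constraints.

To see where the threshold comes from, suppose that $\Lambda$ has distinct eigenvalues, sorted increasingly. A class concentrated on the $j$-th eigenvector has $j-1$ unstable rotations. A class spread evenly over several eigenvectors need not have any, but we show that it has other unstable directions instead. The total comes to about $d/2$ directions per class, against about $d^2/2$ constraints. This forces $K\lesssim d$. Appendices A and B make the count accurate to an additive constant, for arbitrary multiplicities. Appendix C excludes the last eight classes by a dynamical argument.

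## 5 Sharpness

**Theorem 3.** *Let the classes be balanced.*

*(a) If $d>K$, zero loss is unattainable. If in addition $L$ has a positive eigenvalue smaller than $\varphi'(1/K)-\varphi'(0)$, then from almost every initial point the limit of (2) has an uncollapsed class.*

*(b) Let $d\in\{2,3\}$ and $K\ge4$. There are a pair distribution and a penalty $\beta\mathcal L_{cor}$, $\beta>0$, for which a nonempty open set of initial points converges to encoders with $Er\ge1-3/K$.*

Part (a) concerns collapse, and does not assert that classification fails for large $d$. The obstruction in (b) is topological. For $d=2$, classes wind around the circle, as in the twisted states of Wiley et al. (2006). For $d=3$, they wrap around the sphere. Alignment alone would let them slide off, and the decorrelation penalty holds them in place.

## 6 Conclusion

For free unit-norm features and $K$ balanced, connected, disjoint classes, gradient flow on alignment plus decorrelation almost surely gives class collapse, whitening and zero error when $4\le d\le K-C_0$. In this model, the class concentration assumed by earlier error bounds is a consequence of training.

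Our constant $C_0$ is large, and the window $K-C_0<d\le K$ is not settled. We give no convergence rate and no lower bound on the distances between centers. The results concern the loss (1). They do not cover the cross-view loss of Barlow Twins, the stop-gradient updates of SimSiam, or features coupled through network weights.

## References

P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters*, 2006.

Anonymous. Exploring generalization of non-contrastive self-supervised learning. Manuscript, n.d.

R. Balestriero and Y. LeCun. Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. arXiv:2205.11508, 2022.

A. Bardes, J. Ponce, and Y. LeCun. VICReg: Variance-invariance-covariance regularization for self-supervised learning. *ICLR*, 2022.

J. Benedetto and M. Fickus. Finite normalized tight frames. *Adv. Comput. Math.*, 2003.

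H. Brezis and L. Nirenberg. Degree theory and BMO, part I. *Selecta Math.*, 1995.

P. Casazza, M. Fickus, J. Kovačević, M. Leon, and J. Tremain. A physical interpretation of tight frames. In *Harmonic Analysis and Applications*, 2006.

B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. A mathematical perspective on transformers. arXiv:2312.10794, 2023.

J. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. arXiv:2106.04156, 2021.

W. Huang, M. Yi, and X. Zhao. Towards the generalization of contrastive self-supervised learning. arXiv:2111.00743, 2021.

J. Jiang et al. Generalized neural collapse for a large number of classes. *ICML*, 2024.

F. Kirwan. *Cohomology of Quotients in Symplectic and Algebraic Geometry*. Princeton, 1984.

R. Kohn and P. Sternberg. Local minimisers and singular perturbations. *Proc. Roy. Soc. Edinburgh A*, 1989.

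P.-F. Leung. On the stability of harmonic maps. In *Harmonic Maps*, Springer, 1982.

S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.

J. Markdahl, J. Thunberg, and J. Gonçalves. Almost global consensus on the n-sphere. *IEEE Trans. Automat. Control*, 2018.

A. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941, 2024.

D. Mixon, T. Needham, C. Shonkwiler, and S. Villar. Three proofs of the Benedetto–Fickus theorem. arXiv:2112.02916, 2021.

S. Ozsoy et al. Self-supervised learning with an information maximization criterion. *NeurIPS*, 2022.

A. Pokle, J. Tian, Y. Li, and A. Risteski. Contrasting the landscape of contrastive and non-contrastive learning. arXiv:2203.15702, 2022.

J. Simon et al. On the stepwise nature of self-supervised learning. arXiv:2303.15438, 2023.

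Y. Tian, X. Chen, and S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. arXiv:2102.06810, 2021.

P. Topping. A rigidity estimate for maps from $S^2$ to $S^2$ via the harmonic map flow. *Bull. London Math. Soc.*, 2023.

D. Wiley, S. Strogatz, and M. Girvan. The size of the sync basin. *Chaos*, 2006.

C. Yaras et al. Neural collapse with normalized features: A geometric analysis over the Riemannian manifold. *NeurIPS*, 2022.

J. Zbontar et al. Barlow Twins: Self-supervised learning via redundancy reduction. arXiv:2103.03230, 2021.

Z. Zhu et al. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021.

L. Ziyin et al. What shapes the loss landscape of self-supervised learning? arXiv:2210.00638, 2022.

# Appendix

## A The Hessian at a Second-Order Point

Throughout Appendices A and B, $u$ is a second-order point.

### A.1 Notation

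A *field* is a map $v:X\to\mathbb R^d$ with $v_x\perp u_x$. Criticality gives a function $\sigma:X\to\mathbb R$ with
$$(L+B-\sigma)u=0.\tag{4}$$
Define
$$H(v)=\langle v,(L+B-\sigma)v\rangle,\qquad \dot\Lambda(v)=\sum_x\pi_x(v_xu_x^T+u_xv_x^T).$$
The Hessian of $\mathcal L$ in direction $v$ is $2H(v)$ plus a quadratic form in $\dot\Lambda(v)$. Hence
$$\dot\Lambda(v)=0\ \Longrightarrow\ H(v)\ge0.\tag{5}$$
The form $H$ is a direct sum of forms $H_k$, one for each class. The *index* of a form is the largest dimension of a subspace on which it is negative definite.

**Levels.** The eigenspaces of $\Lambda$ are called *levels*. Since $\varphi'$ is strictly increasing, they are also the eigenspaces of $B$, in the same order. By (4), $B\Lambda_k=\sum_{x\in X_k}\pi_x((\sigma-L)u)_xu_x^T$, which is symmetric. So $\Lambda_k$ commutes with $B$ and preserves every level.

**Blocks.** Split each level orthogonally into minimal subspaces invariant under all $\Lambda_k$. An *intertwiner* between two of these subspaces is a linear map commuting with all $\Lambda_k$. By minimality, a nonzero intertwiner is invertible. Hence an intertwiner is determined by the image of one nonzero vector, and a symmetric intertwiner from a subspace to itself is scalar.

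A *block* is the sum of a maximal family of these subspaces linked by nonzero intertwiners. Its *multiplicity* $\rho$ is the size of the family. Each block lies in one level. Let $\mathcal Z$ be the space of symmetric matrices commuting with all $\Lambda_k$. Its elements preserve the blocks. On a block $W$ of dimension $\rho n$,
$$\dim\mathcal Z|_W\le\rho+\binom\rho2n\le\frac{\rho+1}2\dim W.\tag{6}$$

**Coordinates.** Distribute the indices $1,\dots,d$ among the blocks according to their dimensions. Partition the indices of each block into *groups* of size $\rho$. For each class choose an orthonormal eigenbasis $(e_{kj})_j$ of $\Lambda_k$, with $e_{kj}$ in the block of $j$, whose eigenvalues $a_{kj}$ are constant on each group. This is possible because $\Lambda_k$ has the same spectrum on linked subspaces. Fields on $X_k$ that use disjoint sets of coordinates are $H$-orthogonal.

Let $\lambda_j$, $b_j$ and $\rho_j$ be the eigenvalue of $\Lambda$, the eigenvalue of $B$ and the multiplicity on the block of $j$. Put
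$$r_j=\#\{i:\lambda_i<\lambda_j\},\qquad h_j=r_j+\frac{\rho_j-1}2,\qquad q=\frac1d\sum_jh_j .$$

**Inversions.** An *inversion* of class $k$ is a pair $(i,j)$ with $\lambda_i<\lambda_j$ and $a_{ki}<a_{kj}$. Let $\iota_k$ be their number. An index is *clean* for $k$ if it occurs in no inversion of $k$. A field is *clean* if on each class it uses only clean coordinates.

### A.2 Upper Bounds on the Index

**Lemma 1.**

*(a) $\sum_k\iota_k=\sum_jr_j$, and $\max_j\lambda_j-\min_j\lambda_j\le p$.*

*(b) The index of $H$ is at most $dq+d$.*

*(c) If $W$ is a sum of blocks, the index of $H$ on clean $W$-valued fields is at most $\dim\mathcal Z|_W$.*

*Proof.* Given skew matrices $\Omega_k$, let $v=\Omega_ku$ on $X_k$. By (4), $(L+B-\sigma)v=[B,\Omega_k]u$ on $X_k$. Writing $\Omega_k$ in the basis of class $k$, we get
$$\dot\Lambda(v)=\sum_k[\Omega_k,\Lambda_k],\qquad H(v)=\sum_k\sum_{i<j}(\Omega_k)_{ij}^2(b_j-b_i)(a_{ki}-a_{kj}).$$

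Take levels $E,F$ with $\lambda_E<\lambda_F$, and put $n=\dim E\dim F$. Consider the $\Omega_k$ whose only entries are between $E$ and $F$. On these, the index of $H$ is the number of inversions between $E$ and $F$. If all $\Omega_k$ equal one $\Omega\ne0$, then
$$H(v)=-\tfrac12\|\Omega\|_F^2(b_F-b_E)(\lambda_F-\lambda_E)<0,$$
so there are at least $n$ inversions. By (5), $\dot\Lambda$ is injective on the span of the rotations given by inversions. It maps this span into the $n$-dimensional space of symmetric matrices with entries only between $E$ and $F$. So there are exactly $n$ inversions, and the map is onto. Also
$$n(\lambda_F-\lambda_E)=\sum_k\sum_{i\in E,\,j\in F}(a_{kj}-a_{ki})\le np.$$
This proves (a).

If all $\Omega_k$ preserve the levels, then $v$ lies in the kernel of $H$. A symmetric level-preserving matrix $Y$ is orthogonal to all the resulting $\dot\Lambda(v)$ exactly when every $[\Lambda_k,Y]$ vanishes. So these rotations cancel any level-preserving $\dot\Lambda$ orthogonal to $\mathcal Z$, without changing $H$. By (5) and (6), the index is at most $\sum_jr_j+\dim\mathcal Z\le dq+d$. This proves (b).

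If (c) fails, there is a clean $W$-valued $v$ with $H(v)<0$ and $\langle Y,\dot\Lambda(v)\rangle=2\langle Yv,u\rangle=0$ for all $Y\in\mathcal Z$. Cancel the entries of $\dot\Lambda(v)$ between different levels using rotations given by inversions. These have $H\le0$, and they are $H$-orthogonal to $v$ because $v$ is clean. Cancel the rest using level-preserving rotations. The resulting field contradicts (5). ∎

### A.3 Unstable Directions of One Class

Fix a class and drop the subscript $k$ from $a_{kj}$ and $e_{kj}$. Sums run over the views of this class. Let $E$ be a $B$-invariant subspace. Write the projection of $u_x$ onto $E$ as $s_x\omega_x$, with $s_x\ge0$ and $\omega_x\in E$ a unit vector, arbitrary when $s_x=0$. Put
$$\tilde w_{xy}=w_{xy}s_xs_y,\quad \tilde\pi_x=\pi_xs_x^2,\quad c_{xy}=\omega_x\cdot\omega_y,\quad \tilde{\mathcal E}=\sum_{x,y}\tilde w_{xy}(1-c_{xy}).$$

For $e\in E$, let $\alpha_x=e\cdot\omega_x$, $\xi_x=e-\alpha_x\omega_x$ and $v^e_x=s_x\xi_x$. Then $v^e$ is a field. The inner product of (4) with $s_x\omega_x$ determines $\sigma_xs_x^2$, and substituting it gives
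$$H(v^e)=\sum_{x,y}\tilde w_{xy}\big(c_{xy}|\xi_x|^2-\xi_x\cdot\xi_y\big)+\sum_x\tilde\pi_x\big(\xi_x^TB\xi_x-|\xi_x|^2\omega_x^TB\omega_x\big).\tag{7}$$
After symmetrizing in $x,y$, the first sum equals $-\tilde{\mathcal E}|e|^2+G(e)$, where
$$G(e)=\tfrac12\sum_{x,y}\tilde w_{xy}\big[(1-c_{xy})(\alpha_x+\alpha_y)^2+(\alpha_x-\alpha_y)^2\big]\ge0 .$$
Its trace on $E$ satisfies
$$\operatorname{tr}G=\sum_{x,y}\tilde w_{xy}(1-c_{xy})(2+c_{xy})\le3\tilde{\mathcal E},\tag{8}$$
with strict inequality if $\tilde{\mathcal E}>0$.

**Lemma 2.** *Let $E$ lie in one level, and suppose the projections of the $u_x$, $x\in X_k$, onto $E$ span at least two dimensions. Then $H_k$ has index at least $\dim E-2$ on $E$-valued fields.*

*Proof.* Here $B=bI$ on $E$, so the second sum in (7) vanishes. If $\tilde{\mathcal E}>0$, then by (8) at most two eigenvalues of $G$ are $\ge\tilde{\mathcal E}$, and the claim follows.

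If $\tilde{\mathcal E}=0$, then $\omega$ is constant on each connected component of $\{s>0\}$, so there are at least two components. Let $Y$ be one. Since the class is connected, $Y$ has a neighbor $x_0$ with $s_{x_0}=0$. Put $T=L+b-\sigma$. The function $T(s1_Y)$ vanishes on $Y$ by (4), and is negative at $x_0$. So $g=s1_Y+t1_{x_0}$ has $\langle g,Tg\rangle<0$ for small $t>0$. The fields $ge$, with $e\in E$ orthogonal to $\omega|_Y$, give index at least $\dim E-1$. ∎

The next lemma makes no assumption on the levels of the four coordinates. Put $\theta=0.98$. Call four indices *flat* for the class if their values satisfy $\min a_j>\theta\max a_j$.

**Lemma 3.** *If four indices are flat, then $H_k$ is negative on some field that uses only these coordinates.*

*Proof.* Label them so that $b_1\le b_2\le b_3\le b_4$. Let $E$ be their span, $\Delta=b_4-b_1$ and $a_*=\max_{j\le4}a_j$. If $\Delta=0$, apply Lemma 2. Suppose that $\Delta>0$ and that $H_k\ge0$ on $E$-valued fields.

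Sum (7) over $e=e_1,\dots,e_4$. The first sums total at most $-\tilde{\mathcal E}$ by (8). The second sums total $\sum_x\tilde\pi_x(\sum_jb_j-4\omega_x^TB\omega_x)$. Since $a_j=\sum_x\tilde\pi_x(\omega_x\cdot e_j)^2$, we obtain
$$\tilde{\mathcal E}\le\sum_{i<j}(b_j-b_i)(a_i-a_j)\le4(1-\theta)\Delta a_* .\tag{9}$$

Write coordinates as superscripts. By (4), $\Delta u^1u^4=u^4Lu^1-u^1Lu^4$. Multiply by $\pi g$, where $g=\omega^1\omega^4$, then sum and symmetrize:
$$\Delta\sum_x\tilde\pi_xg_x^2=\tfrac12\sum_{x,y}\tilde w_{xy}(g_x-g_y)(\omega^1_x\omega^4_y-\omega^4_x\omega^1_y)\le\tilde{\mathcal E}.\tag{10}$$
The inequality holds because each of the two factors is at most $|\omega_x-\omega_y|$ in absolute value.

If a scalar function $f$ satisfies $(L+b-\sigma)f=0$, then for every $\psi$,
$$\langle\psi f,(L+b-\sigma)\psi f\rangle=\tfrac12\sum_{x,y}w_{xy}f_xf_y(\psi_x-\psi_y)^2 .$$
Apply this to the field $v=\psi\,(u^4e_1-u^1e_4)$ with $\psi=\omega^4$:
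$$0\le H(v)=\tfrac12\sum_{x,y}w_{xy}(u^1_xu^1_y+u^4_xu^4_y)(\psi_x-\psi_y)^2+\Delta\sum_x\tilde\pi_x(g_x^2-\psi_x^4).$$
The first term is at most $\tilde{\mathcal E}$. With (10), this gives $\Delta\sum\tilde\pi\psi^4\le2\tilde{\mathcal E}$. By Cauchy–Schwarz, $\sum\tilde\pi\psi^4\ge a_4^2/(4a_*)\ge\theta^2a_*/4$. Now (9) yields $\theta^2/4\le8(1-\theta)$, which is false. ∎

## B Proof of Theorem 2

### B.1 Counting

The numbers $h_j$ are constant on blocks, and $\lambda_i<\lambda_j$ implies $h_i<h_j$. Chebyshev's sum inequality therefore gives
$$q\le\sum_jh_j\lambda_j=\sum_k\sum_jh_ja_{kj}.\tag{11}$$

To bound the right side, fix a class and let $J_t=\{j:a_{kj}>t\}$ and $\ell(t)=|J_t|$. Then
$$p_k=\int_0^\infty\ell(t)\,dt,\qquad \sum_jh_ja_{kj}=\int_0^\infty\sum_{j\in J_t}h_j\,dt.$$
The set $J_t$ is a union of groups. Every pair with $\lambda_i<\lambda_j$, $i\notin J_t$ and $j\in J_t$ is an inversion. Hence
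$$\sum_{j\in J_t}h_j\le\iota_k+P(J_t),\tag{12}$$
where $P(J)\le\binom{|J|}2$ counts the unordered pairs in $J$ that lie in different levels or in the same group. Write $\bar a_k=\max_ja_{kj}$.

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let $S$ be the index set of a sum of blocks. There are numbers $M_k\ge\iota_k$ with $\sum_kM_k\le dq+4|S|$ such that*
$$\sum_jh_ja_{kj}\le M_kp_k+C_1(p_k-\bar a_k)\tag{13}$$
*for every class that has at most one clean index $j\notin S$ with $a_{kj}>0$.*

*Proof.* Let $m_k$ count the clean indices in $S$ with $\rho_j\ge4$ and $a_{kj}>0$. They form whole groups. By Lemma 2, each such group carries index at least $\rho-2\ge\rho/2$. Lemma 1(c) and (6) give
$$\sum_k\frac{m_k}2\le\sum_{j\in S,\ \rho_j\ge4}\frac{\rho_j+1}2.$$

Sort the clean indices in $S$ with $\rho_j\le3$ by decreasing $a_{kj}$. Cut them into consecutive quadruples, leaving at most three over. Let $z_k$ be the number of flat quadruples. Lemmas 3 and 1(c) give $\sum_kz_k\le2\,\#\{j\in S:\rho_j\le3\}$. Set
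$$M_k=\iota_k+m_k/2+2z_k.$$
By Lemma 1(a), $\sum_kM_k\le dq+4|S|$.

Now fix a class as in the statement, and put $M=M_k$. By (12), the left side of (13) minus the right side is at most
$$\int_0^{\bar a_k}(\ell-1)(\ell/2-M-C_1)\,dt.$$
Let $a'$ be the second largest of the $a_{kj}$. The integrand vanishes for $t\ge a'$, so consider $0<t<a'$, where $\ell\ge2$.

At most $2\iota_k$ indices are not clean. Each non-flat quadruple lowers the values by a factor $\theta$, so for $i\ge2$ the $i$-th non-flat quadruple has maximum at most $\theta^{i-2}a'$. Since $1/\log(1/\theta)<50$,
$$\ell(t)\le2M+\chi(t),\qquad \chi(t)=12+200\log(a'/t).$$

Take $C_1\ge12$. Where $\chi\le C_1$, we have $2\le\ell\le2M+C_1$. The integrand is convex in $\ell$ and is at most $-(M+1)$ at both endpoints. Where $\chi>C_1$, it is at most $(2M+\chi)\chi/2\le(M+1)\chi^2$. So the integral is at most
$$(M+1)\Big(\int_{\{\chi>C_1\}}\chi^2\,dt-\big|\{t<a':\chi\le C_1\}\big|\Big).$$
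Both terms are proportional to $a'$, and $\log^2$ is integrable on $(0,1)$. The expression is therefore nonpositive for a large absolute $C_1$. ∎

### B.2 Exact Whitening

Suppose that $d\ge4$, $p\le1/d$ and $\Lambda\ne I/d$. We show that $1/p\le d+O(1)$, which contradicts (3) for large $C_0$. Let $d_0$ be a large absolute constant.

**Case 1: $d\le d_0$.** By Lemma 1(b), at most $d^2$ of the forms $H_k$ have positive index. Any other class has no inversions and, by Lemma 3, no flat quadruple. Order its indices by increasing level, and by decreasing value within a level. Then $a_{k1}\ge\dots\ge a_{kd}$ and $a_{kd}\le\theta a_{k1}$.

Let $E$ and $F$ be the lowest and highest levels. The quantity $\sum_{i\in E,j\in F}(a_{ki}-a_{kj})$ is at least $(1-\theta)p_k/d$ for such a class, and at least $-dp$ for every class. Its sum over $k$ is negative. So $(1-\theta)(1-d^2p)/d<d^3p$, and $1/p<51d_0^4$.

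**Case 2: $d>d_0$ and $q\ge d/1000$.** Lemma 4 with $S=\{1,\dots,d\}$ and (11) give $q\le p(dq+4d)+C_1$. Dividing by $q$,
$$1\le p(d+4000)+1000C_1/d.\tag{14}$$

**Case 3: $d>d_0$ and $q<d/1000$.** Let $D$ be a level of largest dimension. The sum $\sum_jr_j$ counts the pairs in different levels, so it is at least $d(d-\dim D)/2$. Thus $1\le d-\dim D\le2q$. By Lemma 1(a), every $\lambda_j\le2/d$. Hence $\operatorname{tr}\Lambda|_{D^\perp}\le4q/d$, and the eigenvalue on $D$ is at least $1/(2d)$.

Call a class *wide* if $\Lambda_k|_D$ has rank at least two. By Lemma 2, each wide class has index at least $d/2$. By Lemma 1(b), there are at most $2(q+1)\le6q$ of them, with total mass at most $6q/d$. Every other class has $p_k-\bar a_k\le\operatorname{tr}\Lambda_k|_{D^\perp}$. Therefore
$$\sum_k(p_k-\bar a_k)\le10q/d.$$

Only wide classes have mass on the blocks in $D$ with $\rho\ge2$. These blocks thus have total dimension at most $12q$. Let $S$ consist of their indices and all indices outside $D$, so that $|S|\le14q$.

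Every pair counted by $P(J)$ meets $S$, so $P(J)\le|S|(|J|-1)$ for nonempty $J$. By (12),
$$\sum_jh_ja_{kj}\le p_k\max(\iota_k,|S|).$$
Hence (13) also holds for every class with $\iota_k\ge|S|$.

A class covered neither by this bound nor by Lemma 4 has $\iota_k<|S|$, and at least two clean indices outside $S$ with positive values. Each inversion involves at most one index of $D$, so this class has at least $d-2|S|$ clean indices outside $S$. By Lemma 2, they carry index greater than $d/2$. Lemma 1(c) allows total index at most $d$ there. So there is at most one such class, and it contributes at most $p|S|$ to (11).

Summing over classes gives $q\le p(dq+5|S|)+10C_1q/d$, and so
$$1\le p(d+70)+10C_1/d.\tag{15}$$

For $d>d_0$, each of (14) and (15) implies $1/p\le d+O(1)$. Fix $C_0\ge40$ large enough to exclude all three cases. Then $\Lambda=I/d$.

### B.3 Uncollapsed Classes

Now $B=0$, there is a single level, and every field is clean. Let $N$ be the number of uncollapsed classes.

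An uncollapsed class spans $\mathbb R^d$. Indeed, on such a class $\langle1,(L-\sigma)1\rangle=-\langle u,Lu\rangle<0$. So $L-\sigma$ has an eigenfunction $g$ there with negative eigenvalue, and by (4) it is orthogonal to every coordinate of $u$. If some $e\ne0$ were orthogonal to the features of the class, the field $ge$ would contradict (5).

Collapsed classes have rank one, so they have no mass on blocks with $\rho\ge2$. These blocks therefore have total dimension at most $dNp\le N$. Lemma 2 with $E=\mathbb R^d$, Lemma 1(c) and (6) give
$$N(d-2)\le\sum_j\frac{\rho_j+1}2\le d+\frac{N(d-1)}2 .$$
Thus $N\le2d/(d-3)\le8$. This proves Theorem 2. ∎

We record one more consequence. The center of a collapsed class lies in a block of multiplicity one, since the rank-one matrix $\Lambda_k$ preserves every block. On such a block $W$ we have $\dim\mathcal Z|_W=1$. If $N\ge1$, Lemmas 2 and 1(c) force $\dim W-2\le1$. So:

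$$\text{if }N\ge1,\text{ the center of each collapsed class lies in a block of dimension at most }3.\tag{16}$$

## C Proof of Theorem 1

We use three standard facts about the gradient flow of an analytic function on a compact analytic Riemannian manifold.

- Every trajectory converges to a critical point, and there are finitely many critical values (Łojasiewicz, 1984).
- For almost every initial point, the limit has positive semidefinite Hessian. This follows from the center-stable manifold theorem; see Geshkovski et al. (2023).
- Every local minimum is Lyapunov stable (Absil & Kurdyka, 2006).

Choose a view $x_k$ in each class. Vectors in $\mathbb R^d$ are *in general position* if any $d$ of them are linearly independent.

**Lemma 5.** *Assume (3). Let $u^*$ be a second-order point and $\mathcal K$ its set of collapsed classes. There is a closed neighborhood $U$ of $u^*$ such that, for almost every initial point whose trajectory stays in $U$, the following hold.*

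1. *The collapsed classes of the limit are exactly those in $\mathcal K$.*
2. *There are invertible matrices $g(t)$ and vectors $y_k(t)\to y_k$, $k\in\mathcal K$, with the $y_k$ in general position, such that $u_{x_k}(t)$ is a positive multiple of $g(t)y_k(t)$.*

*Proof.* For each $k\in\mathcal K$, use one chart of the sphere for all views of the class. Take coordinates $(m,\zeta,z)$. Here $m$ records the $u_{x_k}$ for $k\in\mathcal K$, $\zeta$ records the differences from them within these classes, and $z$ records the other classes.

The set $\{\zeta=0\}$ is invariant, so $\dot\zeta=A(u)\zeta$ with $A$ smooth. We have $B(u^*)=0$, and a variation of $B$ moves all views of a collapsed class equally. So $A(u^*)$ is $-L$ acting on functions modulo constants on each class. By connectivity, its eigenvalues are negative. In a suitable inner product, there is then $\gamma>0$ with $\langle\zeta',A(u)\zeta'\rangle\le-\gamma|\zeta'|^2$ for all $\zeta'$ and all $u$ near $u^*$.

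Put $\epsilon=\gamma/4$. Choose $U$ convex in the chart, and so small that on $U$ this bound holds, $\|B\|\le\epsilon$, and the classes outside $\mathcal K$ are uncollapsed. Since the Hessian at $u^*$ is positive semidefinite, we may also require that the Jacobian of the flow's vector field has symmetric part at most $\epsilon$, in the metric at $u^*$. A trajectory staying in $U$ has $|\zeta(t)|\le e^{-\gamma t}|\zeta(0)|$, which gives the first claim.

Let $F_k(u)=-(I-u_{x_k}u_{x_k}^T)(Lu)_{x_k}$. This is smooth and vanishes when $\zeta=0$. Along a trajectory, solve
$$\dot g=-Bg,\qquad \dot g_k=(u_{x_k}^TBu_{x_k}-B)g_k,\qquad g(0)=g_k(0)=I.$$
Then $g_k$ is a positive multiple of $g$, and $\|g_k^{-1}\|\le e^{2\epsilon t}$. By (2),
$$y_k(t):=g_k(t)^{-1}u_{x_k}(t)=u_{x_k}(0)+\int_0^tg_k^{-1}F_k\,ds .$$
The integral converges as $t\to\infty$ and is $O(|\zeta(0)|)$.

Compare two trajectories that stay in $U$, have the same initial $(\zeta,z)$, and have initial values of $m$ at distance $\delta$. Grönwall's inequality and variation of constants give
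$$|u-u'|\le Ce^{\epsilon t}\delta,\qquad |\zeta-\zeta'|\le Cte^{(\epsilon-\gamma)t}|\zeta(0)|\delta,\qquad \|g_k^{-1}-g_k'^{-1}\|\le Cte^{3\epsilon t}\delta,$$
where $C$ does not grow when $U$ shrinks. So the two integrands differ by at most $C(1+t)e^{-\epsilon t}|\zeta(0)|\delta$.

For fixed initial $(\zeta,z)$, the map $(u_{x_k}(0))_k\mapsto(y_k/|y_k|)_k$ therefore differs from the identity by a map with Lipschitz constant $O(|\zeta(0)|)$. For small $U$ it has a Lipschitz inverse on its image, so preimages of null sets are null. The configurations in $(S^{d-1})^{\mathcal K}$ that are not in general position form a null set. Fubini's theorem completes the proof. ∎

*Proof of Theorem 1.* Cover the compact set of second-order points by the interiors of finitely many such neighborhoods. Almost every trajectory converges to a second-order point, and so stays in one of them from some integer time on. The flow maps are diffeomorphisms, so Lemma 5 applies to the tail of almost every trajectory. Fix such a trajectory. By Theorem 2, its limit has $\Lambda=I/d$ and $N\le8$ uncollapsed classes.

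Let $g_\infty$ be a subsequential limit of $g(t)/\|g(t)\|$, with image $V$ of dimension $r\ge1$. At most $d-r$ of the $y_k$ lie in its kernel. For the others, $\mu_k=g_\infty y_k/|g_\infty y_k|$, and these centers span $V$. Taking the trace of $\Lambda$ on $V$ gives $r/d\ge1-(N+d-r)p$, that is,
$$(d-r)(1/p-d)\le Nd.\tag{17}$$
Since $C_0\ge40$, we get $r\ge4d/5$, and so $r\ge4$.

Suppose that $N\ge1$. Write $|\mathcal K|=d+s$, where $s\ge C_0-8\ge32$. Sort the classes with $g_\infty y_k\ne0$ into families according to the block containing their center. By (16), there are at least $r/3$ families, and their spans are mutually orthogonal.

If one family is removed, the remaining families span a proper subspace of $V$. Its preimage under $g_\infty$ is a proper subspace of $\mathbb R^d$ containing every $y_k$ outside the removed family. There are at most $d-1$ such vectors, so each family has at least $s+1$ members. Since $r/3=r/4+r/12\ge1+d/15$,
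$$d+s\ge(s+1)(1+d/15)>d+s,$$
a contradiction.

Thus $N=0$, and (17) gives $r=d$. So $g_\infty$ is invertible and the centers are in general position. They are distinct, so $Er=0$.

Finally, trajectories that start close to a local minimum $u^*$ stay in a region where $\mathcal L\ge\mathcal L(u^*)$. Almost all of them have loss tending to zero. Hence $\mathcal L(u^*)=0$. ∎

*Proof of Corollary 1.* By compactness, there is $c>0$ such that $\mathcal L<2c$ forces all class diameters and $\mathcal L_{cor}$ below $\varepsilon/2$. Theorem 1 provides a time $T$ and a compact set of initial points, of probability at least $1-\varepsilon$, for which at time $T$ we have $\mathcal L<c$ and every view is strictly closest to its own class mean. These strict inequalities persist for $w'$ near $w$. The perturbed loss then stays below $c$. As $w'\to w$, the perturbed $\mathcal L$ and $\mathcal L_{cor}$ converge uniformly to the original ones, which gives the claim. ∎

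## D Proof of Theorem 3

### D.1 The Case $d>K$

If all classes are collapsed, then $\operatorname{rank}\Lambda\le K<d$, so $\mathcal L>0$. Suppose such a point is critical. By (4), each $\mu_k$ is an eigenvector of $\Lambda$, with eigenvalue at least $1/K$. So $\sigma\ge\varphi'(1/K)$.

Take a unit vector $e$ orthogonal to all centers, so that $Be=\varphi'(0)e$. Let $g$ be an eigenfunction of $L$ with eigenvalue $\gamma\in(0,\varphi'(1/K)-\varphi'(0))$. It has mean zero on every class. Hence $\dot\Lambda(ge)=0$, while
$$H(ge)\le\big(\gamma+\varphi'(0)-\varphi'(1/K)\big)\langle g,g\rangle<0 .$$
So no such point is second-order, and almost no trajectory converges to one.

### D.2 The Case $d=2$

Let each class be a five-cycle with equal weights. Let $\mathcal O$ be the set of encoders that map each cycle, in order, to a regular pentagon. On $\mathcal O$ the penalty vanishes. Since $1-\cos$ is strictly convex near $2\pi/5$, the set $\mathcal O$ is exactly the set of minimizers of $\mathcal L$ in a neighborhood of itself. There are finitely many critical values, so trajectories starting close enough converge to a point of $\mathcal O$. There all class means are zero, and $Er=1-1/K$.

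### D.3 The Case $d=3$

We build a stable configuration in the continuum, and transfer it to graphs by the method of Kohn & Sternberg (1989). Let $\mathrm{Dir}(U)=\int|\nabla U|^2$. We use two classical facts about maps in $H^1(S^2,S^2)$.

- The degree is an integer and is continuous under strong convergence (Brezis & Nirenberg, 1995).
- A map of degree one has $\mathrm{Dir}\ge8\pi$, with equality exactly for orientation-preserving Möbius maps (see Topping, 2023).

The second conclusion also holds for every map close enough to a rotation in $L^2$. Indeed, a sequence with $\mathrm{Dir}\le8\pi$ that converges to a rotation in $L^2$ converges strongly in $H^1$, and so eventually has degree one.

**A measure on the sphere.** Let $\nu$ be uniform on the two circles of $S^2$ at heights $\pm z$, where $z^2=\frac13-\frac1{3K}$. For a Möbius map $g$, put $V(g)=\int(g(\xi)\cdot e_3)^2d\nu(\xi)$. This is unchanged when $g$ is followed by a rotation about $e_3$.

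Modulo these rotations, parametrize maps near the identity by the time-one flow of $a-(a\cdot\xi)\xi$, $a\in\mathbb R^3$, followed by a rotation about a horizontal axis. By the axial and antipodal symmetries of $\nu$, the identity is a critical point of $V$ with diagonal Hessian. The second derivatives for rotations, horizontal $a$ and vertical $a$ are
$$1-3z^2,\qquad z^2(1-3z^2),\qquad 2(1-z^2)(1-3z^2).$$
All are positive. Replace $\nu$ by a nearby measure with the same symmetries and a smooth positive density. We can keep the Hessian positive and $V(\mathrm{id})>\frac13-\frac2{3K}$.

**The continuum configuration.** Consider tuples $U=(\omega,U_2,\dots,U_K)$ with $\omega\in S^2$ and $U_k:S^2\to S^2$. Set
$$\Lambda(U)=\frac1K\Big(\omega\omega^T+\sum_{k\ge2}\int U_kU_k^T\,d\nu\Big),\qquad R(U)=\|\Lambda(U)-I/3\|_F^2 .$$
Let $\mathcal O$ be the compact set of tuples $(Qe_3,QQ_2,\dots,QQ_K)$, with $Q\in SO(3)$ and each $Q_k$ a rotation about $e_3$.

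Every Möbius tuple near $\mathcal O$ but outside it has $R>R(\mathcal O)$. To see this, rotate so that $\omega=e_3$. Then $R\ge\frac32(\Lambda_{33}-\frac13)^2$, with equality on $\mathcal O$. Moreover $\Lambda_{33}=(1+\sum_kV(U_k))/K$ exceeds $\frac13$ on $\mathcal O$ and is strictly larger at nearby Möbius tuples outside $\mathcal O$.

**The graphs.** Identify $S^2$ conformally with the surface of a cube. The uniformizing map behaves like $\zeta^{4/3}$ at the corners, and is $C^1$ on each closed face. Class 1 is a single view. Each other class is the square grid of mesh $1/n$ on the cube, where a vertex has mass $1/K$ times the $\nu$-measure of its cell. Give every grid edge a small weight $\tau$, and put the remaining mass on the diagonal of $w$. For small $\tau$ this distribution comes from an augmentation scheme, with one sample for each edge and one for each vertex.

Interpolate the features linearly on the right triangles of the grid. The Dirichlet integral of the interpolant is exactly $\sum_{\text{edges}}|u_x-u_y|^2$. With $9\beta=\tau\kappa$, the loss is
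$$\mathcal L/\tau=\sum_{k\ge2}\mathrm{Dir}(U_k)+\kappa\|\Lambda-I/3\|_F^2 .$$
Let $u^n$ be the restriction of a fixed element of $\mathcal O$ to the grid. Its interpolant converges to that element, and
$$\mathcal L(u^n)/\tau\to F_\kappa:=8\pi(K-1)+\kappa R(\mathcal O).$$

**The barrier.** Fix a small $\delta>0$. We claim that for some $\kappa>0$ and all large $n$, every encoder whose interpolant is at $L^2$-distance exactly $\delta$ from $\mathcal O$ has loss greater than $\mathcal L(u^n)$.

Suppose not. For each $\kappa$ there are then counterexamples along a sequence $n\to\infty$. They are bounded in $H^1$, and their linear and piecewise constant interpolants differ by $O(1/n)$ in $L^2$. By Rellich's theorem and lower semicontinuity, a subsequence converges to a sphere-valued tuple $U^\kappa$ at distance $\delta$ from $\mathcal O$, with
$$\sum_k\mathrm{Dir}(U_k^\kappa)+\kappa R(U^\kappa)\le F_\kappa.$$
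Each Dirichlet integral is at least $8\pi$. So $R(U^\kappa)\le R(\mathcal O)$, and each Dirichlet integral tends to $8\pi$ as $\kappa\to0$. A further subsequential limit is a Möbius tuple at distance $\delta$ with $R\le R(\mathcal O)$. This is impossible, which proves the claim.

Since the loss decreases along the flow, all trajectories starting near $u^n$ stay within distance $\delta$ of $\mathcal O$.

**The error.** In this region, the feature distributions of classes $2,\dots,K$ are all within Wasserstein distance $O(\delta+1/n)$ of one rotated copy of $\nu$. The cells of the classifier are cut out by at most $K^2$ planes, and the $t$-neighborhood of any plane has $\nu$-measure $O(t)$. So the accuracies of these $K-1$ classes sum to at most $1+o(1)$ as $\delta\to0$ and $n\to\infty$. Including class 1, the overall accuracy is at most $3/K$ for small $\delta$ and large $n$. ∎
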